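\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\bf Deep learning from strongly mixing observations:\\ One-sided oracle inequalities and the minimax distribution of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
Deep neural networks attain the minimax mean squared error $n^{-2s/(2s+1)}$ on composition H\"older classes, where $s$ is the effective ratio of smoothness to dimension. This says little about large errors, or about losses that are not locally quadratic. We determine the whole minimax distribution of the error, up to logarithms.
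For any convex Lipschitz loss and subexponentially strongly mixing data, we build a network estimator with a one-sided oracle property. Whenever a network with $S$ nonzero weights bounds the target from above or below with margin $\delta$, it also bounds the estimator outside a set of probability about $S/(n\delta^2)$.
If the conditional risk grows with exponent $\kappa$, the error therefore exceeds $u$ with probability at most about $1/(nu^{p^*})$, where $p^*=2(\kappa-1)+1/s$. A matching lower bound holds at every level $u$. Over arbitrary input laws, the minimax $p$-th moment of the error is thus $n^{-\min(1,p/p^*)}$, and one estimator attains it for all $p<\infty$, all $\kappa$ and all composition structures.
In autoregression with Gaussian or Laplace errors, the $L^p$ error has the same order as the $L^2$ error for $p\le 2+1/s$, and the ambient dimension can enter the rate as soon as $p$ is larger.
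The method also characterizes the distribution-free minimax $L^p$ risk, $p\ge2$, of Gaussian regression over an arbitrary bounded class.

\section{Introduction}
The minimax theory of deep neural network (DNN) estimators is mostly a theory of the mean squared error. Schmidt-Hieber \cite{SH} showed that sparse networks attain, on classes of compositions of H\"older functions, a rate $\phi_n=n^{-2s/(2s+1)}$ that does not involve the input dimension. The same rate has been obtained for fully connected networks \cite{KL}, quantile regression \cite{PTC}, autoregression \cite{KFK} and Markov chains \cite{AK}. In each case the excess risk behaves like the squared $L^2$ distance to the target.

\medskip

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a trajectory of a stationary process $\{Z_t=(X_t,Y_t),\,t\in\Z\}$ with values in $\R^d\times\mathcal Y$, where $\mathcal Y\subset\R$. We estimate on $\mx=[0,1]^d$ and write $\mu=P(X_0\in\cdot\cap\mx)$. Given a loss $\ell$ and a target $h^*$, the excess risk of a predictor $h$ is
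\[
\mathcal E(h)=\E\big[\big(\ell(h(X_0),Y_0)-\ell(h^*(X_0),Y_0)\big)\ind_\mx(X_0)\big].
\]
Kengne and Wade \cite{KW} proposed a framework for general Lipschitz losses and strongly mixing data, in which $\mathcal E(h)$ is controlled by $\int|h-h^*|^\kappa d\mu$ for some $\kappa\ge1$. Under exponential mixing, they state the rate $\phi_n^{\kappa/2}\vee\phi_n$ for a sparse-penalized DNN on composition classes, and they discuss optimality for $\kappa=2$. This raises two questions. What is the optimal rate for the other exponents? And is the saturation at $\phi_n$ real, or can networks avoid the curse of dimensionality in norms stronger than $L^2$?

\medskip

An $L^2$ bound of order $\phi_n$ allows errors of order one on a set of probability $\phi_n$, so it gives only $\phi_n$ for the higher moments. On H\"older classes with a regular design this is repaired by local smoothing, but local smoothers do not use the composition structure. In fact, Juditsky, Lepski and Tsybakov \cite{JLT} showed that the uniform rate for composite functions can be polynomially slower than the $L^2$ rate; see \cite{DLLX} for recent uniform upper bounds for networks. The general entropy theory \cite{YB,RST} concerns distances comparable to the Hellinger distance. Finer results are known for particular classes, such as monotone functions \cite{Zhang} and univariate Lipschitz functions \cite{SHZ}. We know of no result that gives the minimax $L^p$ rate on general composition classes for a finite $p>2$.

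\medskip

Both questions are answered by studying the function $u\mapsto\mu(|\widehat h_n-h^*|>u)$. The contributions are as follows, with logarithmic factors omitted.

\begin{enumerate}
\item \textbf{A one-sided oracle inequality} (Theorem \ref{thm:oracle}). One DNN estimator respects every upper or lower bound on the target that is given by a network. The price depends on the sparsity and the margin of that bound, and not on the complexity of the target. No smoothness, Bernstein condition or assumption on the input law is needed.

\item \textbf{The minimax error distribution on composition classes} (Corollary \ref{cor:comp} and Theorem \ref{thm:lower}). Let the conditional risk grow with exponent $\kappa$, and put $p^*=2(\kappa-1)+1/s$.
\begin{itemize}
\item The minimax value of $\E\,\mu(|\widehat h_n-h^*|>u)$ is $1\wedge(nu^{p^*})^{-1}$.
\item The minimax value of $\E\int|\widehat h_n-h^*|^pd\mu$ is $n^{-(1\wedge p/p^*)}$. For $\kappa=2$ it equals $\phi_n^{p/2}\vee n^{-1}$, so the saturation occurs at $n^{-1}$ and not at $\phi_n$.
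\item The minimax excess risk is $n^{-\kappa s/(2(\kappa-1)s+1)}\vee n^{-1}$.
\end{itemize}
The estimator does not depend on $u$, $p$, $\kappa$ or the composition structure.

\item \textbf{Arbitrary classes} (Theorem \ref{thm:fat}). For Gaussian regression over any bounded class and any $p\ge2$, the distribution-free minimax $L^p$ risk is an explicit function of the fat-shattering dimension.

\item \textbf{Autoregression and classification} (Theorem \ref{thm:ar} and Corollary \ref{cor:class}).
\begin{itemize}
\item With Gaussian or Laplace errors, the minimax $p$-th moment is $\phi_n^{p/2}$ for $p\le2+1/s$. For additive models with a Lipschitz link we find the rate for all finite $p$. It depends on $d$ exactly when $p>2+1/s$.
\item The estimator built from the logistic loss also attains the fast classification rates under a margin condition with unknown exponent.
\end{itemize}
\end{enumerate}

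The estimator uses tools from sequential prediction: specialists \cite{FSSW,BM}, the product update \cite{CMS} and defensive forecasting \cite{VTS}. These tools have been used to obtain guarantees on prescribed subpopulations \cite{GJNPR,TH}. What we add is to let each sparse network act as a one-sided constraint, which is tested only where the current predictor violates it. The reduction of strong mixing to finitely many cells goes back to Bradley \cite{Bradley}. Here it leaves an effective sample size equal to $n$ up to logarithms, in place of the order $n^{\gamma/(\gamma+1)}$ used in \cite{KW} under subexponential mixing.

\medskip

Section \ref{sec:ass} fixes the assumptions and Section \ref{sec:dnn} defines the estimator. The general results are in Section \ref{sec:general}, and the two applications are in Section \ref{sec:appl}. All proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:ass}
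We use the following notation.
\begin{itemize}
\item $\|g\|_{p,\mu}^p=\int|g|^pd\mu$ for $p>0$. The supremum of $|g|$ over its domain is $\|g\|_\infty$, and $\Leb$ is Lebesgue measure on $\mx$.
\item $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$.
\item $a_n\lesssim b_n$ means $a_n\le Cb_n$ for large $n$, where $C$ depends only on $p$ and on the fixed parameters of the model. We write $a_n\asymp_{\log}b_n$ if both ratios $a_n/b_n$ and $b_n/a_n$ are $\lesssim$ a power of $\log n$.
\item Infima over estimators include randomized estimators. $KL$ denotes the Kullback--Leibler divergence.
\end{itemize}
The strong mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(Z_t)_{t\le0}$ and $B$ determined by $(Z_t)_{t\ge j}$. The oracle inequality requires two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The loss is measurable, and $v\mapsto\ell(v,y)$ is convex and $\mathcal K_\ell$-Lipschitz for every $y$.
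\item[\textbf{(A2)}] $\alpha(j)\le\overline\alpha\exp(-cj^\gamma)$ for all $j\ge1$, with $\overline\alpha,c,\gamma>0$.
\end{itemize}
Let $\psi(v,y)$ be the right derivative of $\ell(v,y)/\mathcal K_\ell$ in $v$, and set
\[
D(x,v)=\E[\psi(v,Y_0)\mid X_0=x].
\]
Both functions take values in $[-1,1]$ and are nondecreasing in $v$. To obtain rates, we describe $D$ near the target by an exponent $\kappa\ge1$. The next two conditions are required for $\mu$-almost all $x$.
\begin{itemize}
\item[\textbf{(A3)}] For some $c_0\in(0,1]$, we have $\sigma D(x,h^*(x)+\sigma u)\ge c_0u^{\kappa-1}$ for all $u\in(0,1]$ and $\sigma=\pm1$.
\item[\textbf{(A4)}] For some $C_0>0$, we have $|D(x,h^*(x)+u)|\le C_0|u|^{\kappa-1}$ for all $u\ne0$.
\end{itemize}
Since $\mathcal E(h)=\mathcal K_\ell\int\int_{h^*(x)}^{h(x)}D(x,v)\,dv\,\mu(dx)$, they give
\begin{equation}\label{eq:excess}
\frac{\mathcal K_\ell c_0}{\kappa}\int(|h-h^*|\wedge1)^\kappa d\mu\le\mathcal E(h)\le\frac{\mathcal K_\ell C_0}{\kappa}\|h-h^*\|_{\kappa,\mu}^\kappa .
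\end{equation}
The right inequality is the local structure assumption of \cite{KW}. The models of Section \ref{sec:appl} have $\kappa=2$. In median regression, an exponent $\kappa>1$ corresponds to a conditional density of order $|y-h^*(x)|^{\kappa-2}$ near the median, as in \cite{Knight}. The value $\kappa=1$ corresponds to an atom at the median.

\section{Deep neural networks}\label{sec:dnn}
A network of depth $L\ge1$ is a function $f=A_{L+1}\circ\mathrm{ReLU}\circ A_L\circ\dots\circ\mathrm{ReLU}\circ A_1$ from $\mx$ to $\R$. Here the $A_j$ are affine maps and $\mathrm{ReLU}(z)=z_+$ acts coordinatewise. The width is the size of the largest hidden layer. The vector $\theta(f)$ lists all weights and shifts, and $\|\theta(f)\|_0$ counts its nonzero entries. Put
\[
L_n=\lceil(\log n)^2\rceil,\qquad\Lambda_n=(n+1)^{2(L_n+1)},\qquad\tau_n=\frac{2^{-L_n-3}}{(L_n+1)\Lambda_n},\qquad\lambda_n=\log\frac{4(L_n+1)(n+1)^3}{\tau_n}.
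\]
Let $\mh_n$ be the class of networks with depth at most $L_n$, width at most $n$ and parameters in $[-n,n]$. Let $\md_n$ be the finite set of networks, indexed by their parameters, with depth at most $L_n$, all hidden layers of size $n$, and parameters in $\tau_n\Z\cap[-n-1,n+1]$. The sparse penalty enters through the probability
\[
\pi_n(f)\propto\exp(-\lambda_n\|\theta(f)\|_0),\qquad f\in\md_n .
\]

\paragraph{The aggregation procedure.}
Its inputs are a finite dictionary $\md$, a positive probability $\pi$ on $\md$, an integer gap $G$ and a rounding rule. The rounding is denoted by a bar. It is either the identity or coordinatewise rounding down to a grid. Put $m=\lfloor n/G\rfloor$.

A \emph{bet} is a triple $b=(f,\sigma,\eta)\in\md\times\{-1,1\}\times\{2^{-1},\dots,2^{-m}\}$. It wagers that $f$ lies above the target if $\sigma=1$, and below it if $\sigma=-1$. Its initial capital is $W_0(b)=\pi(f)/(2m)$. For $t=1,\dots,m$, do the following.
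\begin{enumerate}
\item Let $\nu_t$ be the probability on bets proportional to $\eta W_{t-1}(b)$, and let $r_t=\nu_t(\sigma=-1)$.
\item Draw $f_{t,1},\dots,f_{t,m^2}$ independently from the first marginal of $\nu_t$. Let $h_t(x)$ be the $\lceil r_tm^2\rceil$-th smallest of the numbers $f_{t,i}(x)$.
\item Set $a_t^+(f,x)=\ind\{f(x)<h_t(x)\}+\vartheta_t(x)\ind\{f(x)=h_t(x)\}$, where $\vartheta_t(x)\in(0,1]$ is the unique number for which
\begin{equation}\label{eq:balance}
m^{-2}\sum_ia_t^+(f_{t,i},x)=r_t .
\end{equation}
The activity of $b$ is $a_t(b,x)=a_t^+(f,x)$ if $\sigma=1$, and $a_t(b,x)=1-a_t^+(f,x)$ if $\sigma=-1$.
\item With $(x,y)=Z_{tG}$, set $W_t(b)=W_{t-1}(b)(1+z_t(b))$, where
\[
z_t(b)=\sigma\eta\,a_t(b,\bar x)\,\psi\big(\overline{h_t(\bar x)},y\big)\ \text{ if }x\in\mx,\qquad z_t(b)=0\ \text{ otherwise}.
\]
\end{enumerate}
The output $\widetilde h(x)$ is the $\lceil m/2\rceil$-th smallest of $h_1(x),\dots,h_m(x)$.

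\paragraph{The estimator.}
Let $\widetilde h_n$ be the output for $\md_n$, $\pi_n$, the gap $G=\lceil(\log n)^{4/\gamma}\rceil$ and rounding down to $\tau_n\Z$. Given $F\ge1$, define
\begin{equation}\label{eq:est}
\widehat h_n=(-F)\vee(\widetilde h_n\wedge F).
\end{equation}
It depends only on the loss, on $F$ and on $\gamma$, for which a lower bound suffices. Minima and maxima are computed exactly by ReLU units. Batcher's sorting network \cite{Batcher} therefore shows that $\widehat h_n$ is itself a ReLU network, of depth $O((\log n)^2)$ and size polynomial in $n$. As with the estimators of \cite{KW,AK}, no efficient algorithm for computing it is claimed.

\section{Oracle inequality and risk bounds in a general framework}\label{sec:general}
Throughout, $\nu=4+4/\gamma$. We have not tried to optimize the powers of the logarithm.

\subsection{A one-sided oracle inequality}
\begin{thm}\label{thm:oracle}
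Assume \textbf{(A1)} and \textbf{(A2)}. There are an absolute constant $C$ and an integer $n_0=n_0(d,\overline\alpha,c,\gamma)$ with the following property. For $n\ge n_0$, with probability at least $1-n^{-2}$, simultaneously for all $f\in\mh_n$, $\sigma\in\{-1,1\}$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:oracle}
\mu\big(\sigma(\widetilde h_n-f)>2^{-L_n}\big)\le\frac4\delta\int\big(\delta-\sigma D(x,f(x))\big)_+\mu(dx)+C\,\frac{(1+\|\theta(f)\|_0)(\log n)^{\nu-1}}{n\delta^2}.
\end{equation}
\end{thm}

The tolerance $2^{-L_n}$ is eventually smaller than any power of $n$. To interpret (\ref{eq:oracle}), take the absolute loss and $\sigma=1$. The integral vanishes as soon as $f$ lies above the conditional quantile of order $(1+\delta)/2$. Such an $f$ need not approximate the target. Large errors can thus be excluded by comparison with small networks, and small errors by comparison with large ones, on the same event.

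\subsection{Risk bounds on the class of composition H\"older functions}
For $\beta>0$, let $k$ be the largest integer strictly below $\beta$. The ball $\mathcal C^\beta(I,A)$ consists of the functions on $I$ for which the sup-norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-H\"older constants of those of order $k$ sum to at most $A$.

Following \cite{SH}, let $\mg=\mg(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ be the class of functions $g_q\circ\dots\circ g_0$ on $\mx$ with the following structure. The map $g_i$ sends $[l_i,u_i]^{d_i}$ to $[l_{i+1},u_{i+1}]^{d_{i+1}}$, where $|l_i|,|u_i|\le A$, $d_0=d$ and $d_{q+1}=1$. Each component of $g_i$ depends on at most $t_i\le d_i$ coordinates and lies in the $\beta_i$-H\"older ball of radius $A$. Set
\begin{equation}\label{eq:pstar}
\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad s=\min_{0\le i\le q}\frac{\beta_i^*}{t_i},\qquad\phi_n=n^{-\frac{2s}{2s+1}},\qquad p^*=2(\kappa-1)+\frac1s .
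\end{equation}
The ordinary H\"older class is the case $q=0$, $t_0=d$, for which $s=\beta_0/d$.

\begin{Corol}\label{cor:comp}
Assume \textbf{(A1)}--\textbf{(A3)}, $h^*\in\mg$ and $\|h^*\|_\infty\le F$. For large $n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:weak}
\mu\big(|\widehat h_n-h^*|>u\big)\lesssim\frac{(\log n)^\nu}{n\,u^{p^*}}\qquad\text{for all }u>0 .
\end{equation}
Consequently, for every $p\in(0,\infty)$,
\begin{equation}\label{eq:Lp}
\E\|\widehat h_n-h^*\|_{p,\mu}^p\lesssim n^{-(1\wedge p/p^*)}(\log n)^{\nu+1}.
\end{equation}
If \textbf{(A4)} also holds, then $\E[\mathcal E(\widehat h_n)]\lesssim n^{-(1\wedge\kappa/p^*)}(\log n)^{\nu+1}$. These bounds are uniform over the processes that satisfy the assumptions with given constants.
\end{Corol}

\begin{rmrk}
Let $\kappa=2$, and let $Q$ be a law on $\mx$ with a density $w\in L^k(\mu)$, where $k>1$. H\"older's inequality and (\ref{eq:Lp}) bound $\E\int(\widehat h_n-h^*)^2dQ$ by $\|w\|_{k,\mu}(\phi_n\vee n^{-(1-1/k)})$, up to logarithms. So the rate $\phi_n$ survives every change of input law with $k\ge1+2s$, although the estimator knows nothing about $Q$.
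\end{rmrk}

\subsection{Lower bounds}
We use the usual condition from \cite{SH,KW} on the class:
\begin{equation}\label{eq:arch}
t_i\le\min(d_0,\dots,d_{i-1})\text{ for all }i\ge1,\quad\text{and $A$ is large enough.}
\end{equation}
Let $\mathcal P_\kappa(\mg)$ be the set of i.i.d.\ processes with inputs in $\mx$ that satisfy \textbf{(A3)} and \textbf{(A4)} for the loss $\ell(v,y)=|v-y|$, with $c_0=4^{-\kappa}$, $C_0=1$ and some $h^*\in\mg$.

\begin{thm}\label{thm:lower}
Assume (\ref{eq:arch}) and let $\kappa\ge1$. There is $c_1>0$ such that, for all $n\ge1$ and $u\in(0,1/3]$,
\begin{equation}\label{eq:lowtail}
\inf_{\widehat h}\sup_{\mathcal P_\kappa(\mg)}\E\,\mu\big(|\widehat h-h^*|>u\big)\ge c_1\Big(1\wedge\frac1{nu^{p^*}}\Big).
\end{equation}
Moreover, for every $p\in(0,\infty)$,
\begin{equation}\label{eq:lowLp}
\inf_{\widehat h}\sup_{\mathcal P_\kappa(\mg)}\E\|\widehat h-h^*\|_{p,\mu}^p\gtrsim n^{-(1\wedge p/p^*)},\qquad\inf_{\widehat h}\sup_{\mathcal P_\kappa(\mg)}\E[\mathcal E(\widehat h)]\gtrsim n^{-(1\wedge\kappa/p^*)}.
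\end{equation}
The lower bounds $n^{-p/p^*}$ and $n^{-\kappa/p^*}$ remain valid if $\mu$ is required to be uniform.
\end{thm}

Thus every bound of Corollary \ref{cor:comp} is optimal up to logarithms.

\begin{rmrk}
On the H\"older class, Corollary 4.3 of \cite{KW} states the excess risk rate $n^{-\kappa s/(\kappa s+1)}$. This agrees with the minimax rate for $\kappa=2$. For $\kappa<2$, the minimax rate under \textbf{(A3)} and \textbf{(A4)} is polynomially faster. For $\kappa>2$ it is polynomially slower, so that statement needs a further hypothesis. The proof in \cite{KW} uses the inequality $\E[g^2]\lesssim\E[g]$ for the excess loss $g$. This is a Bernstein condition, which Lipschitz continuity does not imply.

When $\kappa\ge2$ is known, the excess risk bound of Corollary \ref{cor:comp} is also within reach of the usual theory of fast rates; see \cite{ACL}. The tail bound, the higher moments and the adaptation to $\kappa$ come from Theorem \ref{thm:oracle}.
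\end{rmrk}

\subsection{Risk bounds on an arbitrary class}
In this subsection, $\mx$ is any measurable space and $\mh$ is a class of measurable functions from $\mx$ to $[-1,1]$. We take $\mh$ countable to avoid measurability questions. The data are i.i.d., with $X_t\sim\mu$ and $Y_t=h^*(X_t)+\xi_t$, where $\xi_t$ is standard Gaussian and independent of $X_t$.

The fat-shattering dimension $\fat(u)$ is the supremum of the integers $V$ for which there are points $x_1,\dots,x_V$ and levels $y_1,\dots,y_V$ with the following property: for each $\omega\in\{-1,1\}^V$, some $h\in\mh$ satisfies $\omega_j(h(x_j)-y_j)\ge u$ for all $j$. Define
\[
\mathfrak R_{n,p}=\inf_{\widehat h}\ \sup_{\mu,\ h^*\in\mh}\E\|\widehat h-h^*\|_{p,\mu}^p,\qquad\Psi_{n,p}=\sup_{0<u\le1}u^p\Big(1\wedge\frac{\fat(u)}{nu^2}\Big).
\]

\begin{thm}\label{thm:fat}
For every $p\in[2,\infty)$, with constants that depend only on $p$,
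\[
\mathfrak R_{n,p}\lesssim\Big(\Psi_{n,p}+\frac1n\Big)(\log n)^3\qquad\text{and}\qquad\Psi_{n,p}\lesssim\mathfrak R_{n,p}\log n+\frac{(\log n)^2}n .
\]
One estimator gives the upper bound for all $p$.
\end{thm}

If $\fat(u)$ is of order $u^{-1/s}$, then $\Psi_{n,p}$ is of order $\phi_n^{p/2}\vee n^{-1}$. So the change of regime at $p=2+1/s$ is a general phenomenon. For bounded monotone functions $s=1$, and we recover the threshold $p=3$ known in isotonic regression \cite{Zhang}.

\section{Minimax optimality for nonparametric autoregression and classification}\label{sec:appl}
\subsection{Nonparametric autoregression}
Consider the stationary solution of
\begin{equation}\label{eq:ar}
Y_t=h^*(X_t)+\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),
\end{equation}
where the $\xi_t$ are i.i.d.\ standard Gaussian or standard Laplace. For a class $\mathcal A$ of functions on $\mx$, let $\mathfrak R^{\rm AR}_{n,p}(\mathcal A)$ be the minimax value of $\E\|\widehat h-h^*\|_{p,\mu}^p$ over the measurable $h^*:\R^d\to[-A,A]$ whose restriction to $\mx$ lies in $\mathcal A$.

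In this model $\mu$ has a density bounded above and below. One might therefore expect the change of regime to disappear, as it does on H\"older classes. The following class shows that it does not. For $\beta\in(0,1]$ and $A\ge3$, let
\[
\mg_{\rm add}=\Big\{x\mapsto g\Big(\sum_{l=1}^dg_l(x_l)\Big):\ g\in\mathcal C^1(\R,A),\ g_l\in\mathcal C^\beta([0,1],A)\Big\}.
\]
With our convention, the link $g$ is bounded and Lipschitz. The class $\mg_{\rm add}$ lies in a composition class with $\mathbf t=(1,d,1)$ and $\boldsymbol\beta=(\beta,d,1)$, for which $s=\beta$.

\begin{thm}\label{thm:ar}
In model (\ref{eq:ar}), the following hold.
\begin{itemize}
\item[(i)] Under (\ref{eq:arch}), $\mathfrak R^{\rm AR}_{n,p}(\mg)\asymp_{\log}\phi_n^{p/2}$ for $0<p\le2+1/s$. This rate is attained by (\ref{eq:est}) with $\gamma=1$, $F\ge A$ and the Huber loss with any fixed parameter.
\item[(ii)] For every $p\in(0,\infty)$,
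\[
\mathfrak R^{\rm AR}_{n,p}(\mg_{\rm add})\asymp_{\log}
\begin{cases}
n^{-p\beta/(2\beta+1)}&\text{if }p\le2+1/\beta,\\[2pt]
n^{-(p\beta+d-1)/(2\beta+d)}&\text{if }p>2+1/\beta .
\end{cases}
\]
\end{itemize}
\end{thm}

For $p=2$, part (i) is the rate stated in \cite{KFK} for Gaussian errors and in \cite{KW} for Laplace errors. Part (ii) shows that the range of $p$ in (i) cannot be enlarged in general. As $d\to\infty$, the second exponent tends to $1$, which is the distribution-free value. We do not determine the rate for $p>2+1/s$ under a regular design for a general architecture.

\subsection{Binary classification with the logistic loss}
Let $X_t\in\mx$, $Y_t\in\{-1,1\}$ and $\ell(v,y)=\log(1+e^{-yv})$. The target $h^*$ is the conditional log-odds, and
\[
D(x,v)=(1+e^{-v})^{-1}-(1+e^{-h^*(x)})^{-1}.
\]
If $h^*$ is bounded, then \textbf{(A3)} and \textbf{(A4)} hold with $\kappa=2$. Corollary \ref{cor:comp} then gives the logistic excess risk $\phi_n$ up to logarithms, which is optimal by \cite{AK}. The tail bound gives more. Write $\mathcal E_{01}(h)$ for the excess misclassification probability of the sign of $h$.

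\begin{Corol}\label{cor:class}
Assume \textbf{(A2)}, $h^*\in\mg$ and $\|h^*\|_\infty\le F$. Suppose that $\mu(0<|h^*|\le u)\le C_1u^a$ for all $u>0$, with $a\ge0$. Then
\[
\E[\mathcal E_{01}(\widehat h_n)]\lesssim n^{-\frac{(1+a)s}{(2+a)s+1}}(\log n)^\nu .
\]
\end{Corol}

This is the exponent shown to be optimal in \cite{AT} for H\"older conditional probabilities and in \cite{ZSZ} for compositions. Here it is attained without knowing $a$ or $s$, by the estimator that is also optimal for the log-odds.

\section{Proofs of the main results}\label{sec:proofs}
We begin with two lemmas. The first analyses the procedure of Section \ref{sec:dnn} for any dictionary and any stationary process.

Generate the random draws from an i.i.d.\ uniform array $U$ that is independent of the data. Let $\E_{t-1}$ denote expectation given $U$ and $Z_G,\dots,Z_{(t-1)G}$. The functions $h_t$ and $a_t$ are determined by these variables. For $b=(f,\sigma,\eta)$, put
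\[
\zeta_t(b;x,y)=\ind_\mx(x)\,a_t(b,\bar x)\big(\sigma\psi(\overline{f(\bar x)},y)-2\eta\big),\qquad
\Delta_t=\max_b\Big|\E_{t-1}\zeta_t(b;Z_{tG})-\int\zeta_t(b;z)P_{Z_0}(dz)\Big| .
\]
For independent data, $\Delta_t=0$.

\begin{lem}\label{lem:agg}
Assume \textbf{(A1)} and $m\ge6$. For $\varepsilon>0$, let $\Gamma(f)=1+2\log\big(2m/(\varepsilon\pi(f))\big)$. With probability at least $1-2\varepsilon$, for all $f\in\md$, $\sigma=\pm1$ and $\delta\in(0,1]$,
\[
\mu\big\{x:\sigma(\widetilde h-f)(\bar x)>0\big\}\le\frac4\delta\int\big(\delta-\sigma D(x,\overline{f(\bar x)})\big)_+\mu(dx)+\frac{32\,\Gamma(f)}{m\delta^2}+\frac4{m\delta}\sum_{t=1}^m\Delta_t .
\]
\end{lem}

\begin{proof}
We may assume $\varepsilon<1/2$.

\medskip\noindent
\textbf{Step 1: The total capital stays bounded.}
Since $|z_t(b)|\le1/2$, all capitals are positive. Let $T_t=\sum_bW_t(b)$, so that $T_0=1$. Write $(x,y)=Z_{tG}$. If $x\notin\mx$, then $T_t=T_{t-1}$. Otherwise, the identity $\sigma a_t(b,\cdot)=a_t^+(f,\cdot)-\ind\{\sigma=-1\}$ gives
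\[
T_t-T_{t-1}=\psi\big(\overline{h_t(\bar x)},y\big)\Big(\sum_b\eta W_{t-1}(b)\Big)\Big(\sum_b\nu_t(b)a_t^+(f,\bar x)-r_t\Big).
\]
The first factor is at most $1$ in absolute value, and the second is at most $T_{t-1}/2$.

Let $\Phi$ be the distribution function of $f(\bar x)$ under $\nu_t$, and let $\widehat\Phi$ be the empirical distribution function of the $f_{t,i}(\bar x)$. By (\ref{eq:balance}), the third factor is a convex combination of the value and the left limit of $\Phi-\widehat\Phi$ at $h_t(\bar x)$. Condition on all the data and on the draws of earlier rounds. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $P(\|\Phi-\widehat\Phi\|_\infty>z)\le2e^{-2m^2z^2}$. Hence the conditional mean of $\|\Phi-\widehat\Phi\|_\infty$ is at most $2/m$, and
\[
\E T_m\le(1+1/m)^m\le e .
\]

\medskip\noindent
\textbf{Step 2: No bet has a large cumulative drift.}
For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore
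\[
M_t(b)=\frac{W_0(b)}{W_t(b)}\exp\Big(\sum_{j\le t}\E_{j-1}\big[z_j(b)-2z_j(b)^2\big]\Big)
\]
is a supermartingale with $M_0(b)=1$. By Markov's inequality, with probability at least $1-2\varepsilon$,
\begin{equation}\label{eq:event}
T_m\le e/\varepsilon\qquad\text{and}\qquad\sum_bW_0(b)M_m(b)\le1/\varepsilon .
\end{equation}
If $a_t(b,\bar x)>0$, then $\sigma(h_t-f)(\bar x)\ge0$. Both $\psi(\cdot,y)$ and the rounding are nondecreasing, and $a_t^2\le a_t$. It follows that $z_t(b)-2z_t(b)^2\ge\eta\,\zeta_t(b;Z_{tG})$. On the event (\ref{eq:event}), we obtain for every $b$
\[
\exp\Big(\eta\sum_{t=1}^m\E_{t-1}\zeta_t(b;Z_{tG})\Big)\le\frac{M_m(b)\,T_m}{W_0(b)}\le\frac e{\varepsilon^2W_0(b)^2}=e^{\Gamma(f)} .
\]
Let $a(x)=m^{-1}\sum_ta_t(b,\bar x)\in[0,1]$. By the definition of $\Delta_t$,
\begin{equation}\label{eq:drift}
\int a(x)\big(\sigma D(x,\overline{f(\bar x)})-2\eta\big)\mu(dx)\le\frac{\Gamma(f)}{m\eta}+\frac1m\sum_{t=1}^m\Delta_t .
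\end{equation}

\medskip\noindent
\textbf{Step 3: Passing to the median.}
If $\delta<1/m$, the claimed bound exceeds $1$. Otherwise, since $m\ge6$, there is an admissible stake $\eta\in(\delta/8,\delta/4]$. For this stake, $\sigma D-2\eta\ge\delta/2-(\delta-\sigma D)_+$. So the left side of (\ref{eq:drift}) is at least
\[
\frac\delta2\int a\,d\mu-\int\big(\delta-\sigma D(x,\overline{f(\bar x)})\big)_+\mu(dx).
\]
If $\sigma(\widetilde h-f)(\bar x)>0$, then $\sigma(h_t-f)(\bar x)>0$ for at least half of the indices $t$. For these indices $a_t(b,\bar x)=1$, so $a(x)\ge1/2$. Inserting this in (\ref{eq:drift}) and multiplying by $4/\delta$ proves the lemma.
\end{proof}

The second lemma is a form of Assouad's argument.

\begin{lem}\label{lem:assouad}
For $\omega\in\{0,1\}^K$, let $h_\omega$ be a function on $\mx$ and $P_\omega$ a law of the sample. Let $B_1,\dots,B_K\subset\mx$ be disjoint. Suppose that, whenever $\omega$ and $\omega'$ differ only in coordinate $j$, we have $|h_\omega-h_{\omega'}|>2u$ on $B_j$ and $KL(P_\omega,P_{\omega'})\le C$. Then every estimator satisfies
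\[
\max_\omega\E_\omega\Leb\big(|\widehat h-h_\omega|>u\big)\ge\tfrac14e^{-C}\sum_j\Leb(B_j).
\]
\end{lem}

\begin{proof}
For such a pair and $x\in B_j$, the events $\{|\widehat h(x)-h_\omega(x)|\le u\}$ and $\{|\widehat h(x)-h_{\omega'}(x)|\le u\}$ are disjoint. The sum of the two error probabilities is thus at least $\int dP_\omega\wedge dP_{\omega'}$, which is at least $e^{-C}/2$ by \cite[Lemma 2.6]{Tsybakov}. Average over $\omega$ and integrate over $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}
Let $n\ge d$ and $\iota=2^{-L_n-3}=\tau_n(L_n+1)\Lambda_n$. We apply Lemma \ref{lem:agg} with $\varepsilon=n^{-3}$. For large $n$, $m\ge n/(4(\log n)^{4/\gamma})\ge6$.

\medskip\noindent
\textbf{Step 1: The dictionary.}
Consider a network with depth at most $L_n$, width at most $n$ and parameters bounded by $n+1$. By induction, its $j$-th layer is bounded by $(n+1)^{2j}$ on $\mx$ and is $(n+1)^{2j}$-Lipschitz for the maximum norm. So the network is bounded by $\Lambda_n$ and is $\Lambda_n$-Lipschitz. Order statistics preserve both properties, so $\widetilde h_n$ has them too.

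Suppose that every parameter is moved towards zero by at most $\tau_n$. The resulting change $e_j$ in layer $j$ satisfies $e_{j+1}\le(n+1)^2e_j+\tau_n(n+1)^{2(j+1)}$. The output therefore changes by at most $\iota$.

An element of $\md_n$ has at most $(L_n+1)(n+1)^2$ parameters, each with at most $2(n+1)/\tau_n$ nonzero values. For a given depth, at most $(e^{\lambda_n}/2)^S$ elements have sparsity $S$. The normalizing constant of $\pi_n$ is thus at most $2L_n$. Since $\lambda_n\lesssim(\log n)^3$,
\begin{equation}\label{eq:Gamma}
\Gamma(g)\lesssim(1+\|\theta(g)\|_0)(\log n)^3,\qquad g\in\md_n .
\end{equation}

\medskip\noindent
\textbf{Step 2: The dependence term.}
For each grid point $z\in\mx\cap\tau_n\Z^d$, let $I_z=\{x\in\mx:\bar x=z\}$. Let $\mathcal T$ consist of the functions $\ind_{I_z}(x)$ and $\ind_{I_z}(x)\psi(v,y)$, with $v\in\tau_n\Z\cap[-\Lambda_n,\Lambda_n]$. Then $|\mathcal T|\le\exp(C'd(\log n)^3)$ for an absolute constant $C'$.

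Each $\zeta_t(b;\cdot)$ is a linear combination of the members of $\mathcal T$. Its coefficients lie in $[-1,1]$ and are known under $\E_{t-1}$. Hence
\[
\Delta_t\le\sum_{\varphi\in\mathcal T}\big|\E_{t-1}\varphi(Z_{tG})-\E\varphi(Z_0)\big| .
\]
Conditioning on $U$ plays no role in these terms, because $U$ is independent of the data. The mean of each term is the covariance of $\varphi(Z_{tG})$ with a sign that is determined by $(Z_j)_{j\le(t-1)G}$. By Ibragimov's covariance inequality for variables bounded by $1$ (see \cite{Rio}), this is at most $4\alpha(G)\le4\overline\alpha\exp(-c(\log n)^4)$.

For large $n$ we get $\E\Delta_t\le n^{-4}$. So $m^{-1}\sum_t\Delta_t\le1/n$ with probability at least $1-n^{-3}$. This event and that of Lemma \ref{lem:agg} hold together with probability at least $1-3n^{-3}\ge1-n^{-2}$.

\medskip\noindent
\textbf{Step 3: From $\md_n$ to $\mh_n$.}
Fix $f\in\mh_n$ and $\sigma$. Pad the hidden layers of $f$ with zeros, round its parameters towards zero in $\tau_n\Z$, and add $3\sigma\iota$ to the last shift. This gives $g\in\md_n$ with $\|\theta(g)\|_0\le\|\theta(f)\|_0+1$. By Step 1,
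\[
\iota\le\sigma\big(g(\bar x)-f(x)\big)\le5\iota\qquad\text{for all }x\in\mx .
\]
As $\tau_n\le\iota$, the left inequality gives $\sigma D(x,\overline{g(\bar x)})\ge\sigma D(x,f(x))$. As $|\widetilde h_n(x)-\widetilde h_n(\bar x)|\le\iota$, the right inequality shows that
\[
\sigma(\widetilde h_n-f)(x)>8\iota\quad\Longrightarrow\quad\sigma(\widetilde h_n-g)(\bar x)>0 .
\]
Lemma \ref{lem:agg} applied to $g$, together with (\ref{eq:Gamma}) and Step 2, yields (\ref{eq:oracle}). \qed

\subsection{Proof of Corollary \ref{cor:comp}}
We use the following approximation result, from Theorem 5, Lemma 3 and the proof of Theorem 1 in \cite{SH}. There is $C_\mg$ such that, for all $h\in\mg$ and $w\in(0,1/2]$, some network $f$ satisfies $\|f-h\|_\infty\le w$ and has
\[
\text{depth}\le C_\mg\log\tfrac1w,\qquad\text{width}\le C_\mg w^{-1/s},\qquad\|\theta(f)\|_0\le C_\mg w^{-1/s}\log\tfrac1w,
\]
with all parameters bounded by $C_\mg$.

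Work on the event of Theorem \ref{thm:oracle}. Since $|\widehat h_n-h^*|\le|\widetilde h_n-h^*|\wedge2F$, it suffices to treat $u\le2F$. Put $w=u/(8F)$. If $nw^{p^*}\le\log n$, then (\ref{eq:weak}) is trivial. Otherwise $w^{-1/s}\le w^{-p^*}\le n/\log n$. For large $n$ this implies $w\ge2^{-L_n}$. It also implies that $f_\sigma=f+2\sigma w$ belongs to $\mh_n$, where $f$ is the above approximation of $h^*$.

We have $w\le\sigma(f_\sigma-h^*)\le3w$. By \textbf{(A3)}, the integral in (\ref{eq:oracle}) vanishes for $f_\sigma$ and $\delta=c_0w^{\kappa-1}$. Hence
\[
\mu\big(\sigma(\widetilde h_n-h^*)>4w\big)\le\mu\big(\sigma(\widetilde h_n-f_\sigma)>w\big)\lesssim\frac{w^{-1/s}(\log n)^\nu}{nw^{2(\kappa-1)}} .
\]
Summing over $\sigma$ proves (\ref{eq:weak}).

Let $\varepsilon_n=(\log n)^\nu/n$. Integrating the tail bound gives
\[
\E\|\widehat h_n-h^*\|_{p,\mu}^p\lesssim n^{-2}+\int_0^{2F}u^{p-1}\big(1\wedge\varepsilon_nu^{-p^*}\big)du .
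\]
The integral is $O(\varepsilon_n^{p/p^*})$ for $p<p^*$, $O(\varepsilon_n\log n)$ for $p=p^*$, and $O(\varepsilon_n)$ for $p>p^*$. This proves (\ref{eq:Lp}). The excess risk bound follows from (\ref{eq:excess}) with $p=\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}
\textbf{Step 1: The targets.}
We use the bumps from the proof of Theorem 3 in \cite{SH}. Let $i$ attain the minimum in (\ref{eq:pstar}), and put $t=t_i$ and $B=\prod_{j>i}(\beta_j\wedge1)$. Fix a smooth function $\chi:\R^t\to[0,1]$ that is supported in $(0,1)^t$ and equals $1$ on $[1/4,3/4]^t$.

For $v\in(0,1]$, let $k=\lfloor v^{-1/\beta_i^*}\rfloor$ and $K=k^t$, so that $K\ge2^{-t}v^{-1/s}$. For $j\in\{0,\dots,k-1\}^t$ and $\omega\in\{0,1\}^K$, define
\[
\varphi_j(x)=v\,\chi\big(k(x_1,\dots,x_t)-j\big)^B,\qquad h_\omega=\sum_j\omega_j\varphi_j .
\]
The $\varphi_j$ have disjoint supports, each of volume at most $1/K$. Also $\varphi_j=v$ on a set $B_j$ of volume $2^{-t}/K$.

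To see that $h_\omega\in\mg$, let the layers before $i$ copy the first $t$ coordinates, as (\ref{eq:arch}) allows. Let layer $i$ compute $\sum_j\omega_j\varphi_j^{1/B}$. Its $\beta_i$-H\"older norm is bounded by a constant because $v^{1/B}\le k^{-\beta_i}$. Let each later layer $l$ raise its first input to the power $\beta_l\wedge1$.

\medskip\noindent
\textbf{Step 2: The conditional laws.}
Let $\kappa>1$ and $z\in[0,1]$. Consider the measure on $[-1,1+z]$ with density
\[
\frac{\kappa-1}8\,\mathrm{dist}\big(y,\{0,z\}\big)^{\kappa-2}.
\]
It gives mass $1/8$ to each of $[-1,0]$ and $[z,1+z]$, and mass $m_z=(z/2)^{\kappa-1}/4$ to $[0,z]$. Define $Q_{z,0}$ by adding an atom of mass $3/8$ at $-3$ and an atom of mass $3/8-m_z$ at $3$. Define $Q_{z,1}$ by exchanging these two masses. The medians are $0$ and $z$, respectively. The two laws differ only at the atoms, whose masses are at least $1/8$. Bounding $KL$ by the $\chi^2$ divergence, we get
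\begin{equation}\label{eq:KLQ}
KL(Q_{z,0},Q_{z,1})=KL(Q_{z,1},Q_{z,0})\le16m_z^2\le z^{2(\kappa-1)} .
\end{equation}

We check \textbf{(A3)} and \textbf{(A4)} for $Q_{z,0}$; the other law is handled symmetrically. Here $D(u)=2Q_{z,0}((-\infty,u])-1$. Let $u\in(0,1]$. Then $D(-u)=-u^{\kappa-1}/4$. If $u\le2z$, the interval $[0,u]$ contains $[0,u/4]\subset[0,z/2]$. If $u>2z$, it contains $[z,z+u/2]$. In both cases $D(u)\ge4^{-\kappa}u^{\kappa-1}$. The set of points within distance $u$ of $\{0,z\}$ has mass at most $u^{\kappa-1}/2$, so $|D(\pm u)|\le u^{\kappa-1}$. This last bound is trivial for $u>1$.

For $\kappa=1$, replace the continuous part by atoms of mass $1/4$ at $0$ and at $z$, and take $m_z=1/4$. Conditions \textbf{(A3)}, \textbf{(A4)} and (\ref{eq:KLQ}) are then immediate.

\medskip\noindent
\textbf{Step 3: Conclusion.}
Take $v=3u$ and $w=1\wedge\big(Kv^{-2(\kappa-1)}/n\big)$. Let $\mu$ be $w\,\Leb$ plus a mass $1-w$ at the origin. Given $X_0=x$, let $Y_0$ have law $Q_{\varphi_j(x),\omega_j}$ if $\varphi_j(x)>0$ for some $j$, and law $Q_{0,0}$ otherwise. This process belongs to $\mathcal P_\kappa(\mg)$ and has target $h_\omega$.

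By (\ref{eq:KLQ}), neighbouring sample laws have divergence at most $nwK^{-1}v^{2(\kappa-1)}\le1$. Lemma \ref{lem:assouad} bounds the left side of (\ref{eq:lowtail}) from below by $w2^{-t}/(4e)$. Since $w\ge1\wedge\big(2^{-t}/(nv^{p^*})\big)$, this proves (\ref{eq:lowtail}).

For (\ref{eq:lowLp}), use $\|g\|_{p,\mu}^p\ge u^p\mu(|g|>u)$ and the left inequality of (\ref{eq:excess}). Take $u=1/3$ and then $u=c'n^{-1/p^*}$. In the second case $w=1$ if $c'$ is small enough, so $\mu$ is uniform. \qed

\subsection{Proof of Theorem \ref{thm:fat}}
\textbf{Upper bound.}
Let $u$ range over the powers of $2$ in $[1/n,1]$, and put $H(u)=C(1+\fat(u/8))(\log n)^2$ for a large absolute constant $C$. We use the covering bound of \cite{ABCH}; see also \cite[Theorem 12.8]{AB}. It implies that, on any set of at most $n$ points, $\mh$ has a $u$-cover in the maximum norm that consists of at most $e^{H(u)}$ of its elements. Let $\mathcal N_u$ be a smallest such cover on $X_1,\dots,X_{n_1}$, where $n_1=\lfloor n/2\rfloor$.

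Choose $f_u\in\mathcal N_u$ within $u$ of $h^*$ on these points. The usual double sampling argument shows that, for $\epsilon n_1\ge8$,
\begin{equation}\label{eq:ghost}
P\big(\mu(|f_u-h^*|>4u)>\epsilon\big)\le2e^{H(u)}2^{-\epsilon n_1/2}.
\end{equation}
Indeed, draw an independent second sample of $n_1$ inputs. On the event in (\ref{eq:ghost}), Chebyshev's inequality shows that, with conditional probability at least $1/2$, it contains at least $\epsilon n_1/2$ points where $|f_u-h^*|>4u$. In that case, some element of a $u$-cover on the pooled points is within $2u$ of $h^*$ on the whole first sample, and is more than $3u$ away at these $\epsilon n_1/2$ points. For a fixed element, this has probability at most $2^{-\epsilon n_1/2}$ under independent random swaps of corresponding points. A union bound gives (\ref{eq:ghost}).

Hence, with probability at least $1-1/n$, we have $\mu(|f_u-h^*|>4u)\lesssim H(u)/n$ for all $u$.

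Run the procedure of Section \ref{sec:dnn} on the remaining observations, with the absolute loss, $G=1$ and no rounding. The dictionary consists of the functions $f\pm5u$ with $f\in\mathcal N_u$. The prior draws $u$, the sign and then $f$, each uniformly. Let $\widehat h$ be the output clipped to $[-1,1]$.

Where $|f_u-h^*|\le4u$, we have $\sigma D(x,f_u(x)+5\sigma u)\ge P(|\xi_0|\le u)\ge u/2$. Elsewhere, the integrand in Lemma \ref{lem:agg} is at most $2$. Apply that lemma conditionally on the first half of the sample, with $\delta=u/2$, $\varepsilon=1/n$ and $\Delta_t=0$. With probability at least $1-3/n$,
\[
\mu\big(|\widehat h-h^*|>9u\big)\lesssim1\wedge\frac{H(u)}{nu^2}\qquad\text{for all }u .
\]
Multiply by $(18u)^p$ and sum over the $O(\log n)$ values of $u$. Errors below $18/n$ and the exceptional event contribute $O(1/n)$. Since $p\ge2$, the total is $\lesssim(\Psi_{n,p}+1/n)(\log n)^3$.

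\medskip\noindent
\textbf{Lower bound.}
Fix $u\in(0,1]$ and let $V=\fat(u)\wedge n$. The term of index $u$ in $\Psi_{n,p}$ equals $u^p(1\wedge V/(nu^2))$. It is $\lesssim(\log n)^2/n$ unless $u\ge n^{-1/2}$ and $V\ge C(\log n)^2$, with $C$ a large constant. Assume that both inequalities hold.

Let $x_1,\dots,x_V$ be shattered with margin $u$, and set $\rho(f,g)^2=V^{-1}\sum_j(f-g)^2(x_j)$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov} gives at least $2^{V/8}$ sign vectors at mutual Hamming distance at least $V/8$. The corresponding functions form a set $\mathcal S\subset\mh$ with mutual $\rho$-distances in $(u/2,2]$.

Consider the dyadic numbers $v\in(u/8,1]$. Let $M$ be the largest size, over these $v$, of a $v$-separated subset of $\mathcal S$ that lies in a ball of radius $2v$. Then the part of $\mathcal S$ in any ball of radius $2v$ is covered by $M$ balls of radius $v$. Iterating, $\mathcal S$ is covered by $M^{O(\log n)}$ balls of radius at most $u/4$. Each of them contains at most one point of $\mathcal S$, so $\log M\gtrsim V/\log n$.

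Fix $v$ and a subset that attain $M$. By the pigeonhole principle, $M'\ge M/(2\sqrt n+1)$ of its elements have their values at $x_1$ in one interval of length $n^{-1/2}$. As $V\ge C(\log n)^2$, we still have $\log M'\gtrsim V/\log n$, and $\log M'\ge5$.

Let $w=1\wedge\big(\log M'/(32nv^2)\big)$. Let $\mu$ put mass $w/V$ on each $x_j$ and a further mass $1-w$ on $x_1$. The pairwise divergences of the $M'$ sample laws are at most
\[
\tfrac12+8nwv^2\le\tfrac12+\tfrac14\log M' .
\]
By Fano's inequality, for any estimator, $\rho(\widehat h,h^*)\ge v/2$ with probability at least $1/2$ under one of these targets. Since $p\ge2$, we have $\|\widehat h-h^*\|_{p,\mu}^p\ge w\rho(\widehat h,h^*)^p$. Using $v>u/8$ and $p\ge2$ again,
\[
\mathfrak R_{n,p}\gtrsim wv^p\gtrsim v^p\wedge\frac{v^{p-2}V}{n\log n}\gtrsim\frac{u^p}{\log n}\Big(1\wedge\frac V{nu^2}\Big).
\]
Taking the supremum over $u$ completes the proof. \qed

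\subsection{Proof of Theorem \ref{thm:ar}}
\textbf{Step 1: Properties of the model.}
Let $f_\xi$ be the error density. Let $f_-(y)$ and $f_+(y)$ be the infimum and the supremum of $f_\xi(y-a)$ over $|a|\le A$. From any starting point, the $d$-step transition density of the Markov chain $(X_t)$ lies between $\prod_jf_-(y_j)$ and $\prod_jf_+(y_j)$.

Doeblin's condition therefore holds. There is a unique stationary law, and \textbf{(A2)} holds with $\gamma=1$ and constants that do not depend on $h^*$. The stationary density obeys the same two bounds. In particular, $\mu$ is bounded above and below by constant multiples of $\Leb$.

Since $\log(f_+/f_-)(y)\lesssim1+|y|$, the divergence between any two of these stationary laws is bounded. The divergence between $f_\xi$ and its shift by $a$ is $a^2/2$ in the Gaussian case, and $e^{-|a|}+|a|-1\le a^2/2$ in the Laplace case. For $h$ and $h'$ that vanish outside $\mx$, the chain rule gives
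\begin{equation}\label{eq:KLar}
KL(P_h,P_{h'})\lesssim1+n\int_\mx(h-h')^2dx .
\end{equation}

For the Huber loss with parameter $\varrho$, we have $\psi(v,y)=(-1)\vee\big(\frac{v-y}\varrho\wedge1\big)$. The function $u\mapsto D(x,h^*(x)+u)$ is odd, with derivative $P(|u-\xi_0|\le\varrho)/\varrho$. This derivative is bounded above, and is bounded away from zero on $[-1,1]$. So \textbf{(A3)} and \textbf{(A4)} hold with $\kappa=2$. Corollary \ref{cor:comp} gives the upper bound in (i), and the upper bound in (ii) for $p\le p^*=2+1/\beta$.

\medskip\noindent
\textbf{Step 2: Lower bounds.}
For (i), take the functions $h_\omega$ of Subsection \ref{sec:prooflower} with $v=\phi_n^{1/2}$, extended by zero. Since $nv^2/K\lesssim1$, the divergences (\ref{eq:KLar}) between neighbours are bounded. Lemma \ref{lem:assouad} with $u=v/3$ gives a risk $\gtrsim v^p$.

For (ii), let $d'\in\{1,d\}$, $k=\lceil n^{1/(2\beta+d')}\rceil$ and $v=k^{-\beta}$. With the tent function $T(z)=(1-|2z-1|)_+$, set
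\[
g_1(x_1)=v\sum_{j=0}^{k-1}\omega_jT(kx_1-j),\qquad g_l(x_l)=vT(kx_l)\ \ (2\le l\le d'),\qquad g(z)=\big(z-(d'-1)v\big)_+\wedge1,
\]
and $g_l=0$ for $l>d'$. All these functions have H\"older norm at most $3$, so $h_\omega=g(\sum_lg_l)$ belongs to $\mg_{\rm add}$. Extend it by zero outside $\mx$.

The function $h_\omega$ vanishes unless $g_1,\dots,g_{d'}$ are all positive. Changing $\omega_j$ thus alters it by at most $v$, on a set of volume at most $k^{-d'}$. The change is at least $v/2$ where the $d'$ relevant tents are all at least $1-1/(2d')$, and this set has volume $(2d'k)^{-d'}$. Since $nv^2k^{-d'}\le1$, Lemma \ref{lem:assouad} with $u=v/5$ gives a risk
\[
\gtrsim v^pk^{1-d'}\gtrsim n^{-(p\beta+d'-1)/(2\beta+d')} .
\]
The two choices of $d'$ give the two lower bounds.

\medskip\noindent
\textbf{Step 3: Upper bound in (ii) for $p>p^*$.}
Let $k=\lfloor(n/(\log n)^\nu)^{1/(2\beta+d)}\rfloor$ and $v=k^{-\beta}$. Partition $\mx$ into $k^d$ equal cubes $Q$, with centres $x_Q$. With $C_1=A^2d$, we have on $\mx$
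\[
|h^*(x)-h^*(x_Q)|\le C_1\|x-x_Q\|_1^\beta\le C_1v(1+k\|x-x_Q\|_1).
\]
For large $n$, the function
\[
f_\sigma(x)=h^*(x_Q)+\sigma(C_1+1)\,v\,(1+k\|x-x_Q\|_1)
\]
is a network in $\mh_n$ with $O(d)$ parameters. It satisfies $\sigma(f_\sigma-h^*)\ge v$ on $\mx$.

Apply (\ref{eq:oracle}) to $f_\sigma$ with $\delta=c_0v$. On the event of Theorem \ref{thm:oracle}, for a constant $C_2$ and every $Q$,
\[
\Leb\big(Q\cap\{|\widehat h_n-h^*(x_Q)|>C_2v\}\big)\lesssim\frac{(\log n)^{\nu-1}}{nv^2}\le\frac{\Leb(Q)}{\log n}.
\]
Let $m_Q$ be a Lebesgue median of $\widehat h_n$ on $Q$. For large $n$, it follows that $|m_Q-h^*|\lesssim v$ on $Q$.

On each $Q$, define $\check h_n$ as the projection of $\widehat h_n$ onto the interval $[m_Q-v\log n,\,m_Q+v\log n]$. We always have $|\check h_n|\le F$. On the event above, the interval contains all values of $h^*$ on $Q$, so
\[
|\check h_n-h^*|\le|\widehat h_n-h^*|\wedge2v\log n .
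\]
By (\ref{eq:Lp}),
\[
\E\|\check h_n-h^*\|_{p,\mu}^p\le(2v\log n)^{p-p^*}\,\E\|\widehat h_n-h^*\|_{p^*,\mu}^{p^*}+(2F)^pP(\Omega_n^c),
\]
where $\Omega_n$ is the event on which (\ref{eq:oracle}) holds. Up to logarithms, the first term is $v^{p-p^*}/n$, which is $n^{-(p\beta+d-1)/(2\beta+d)}$.

It remains to make the second term negligible. For any fixed $R\ge2$, the proof of Theorem \ref{thm:oracle} goes through with $\varepsilon=n^{-R-1}$, because $\E\Delta_t\le n^{-R-2}$ for large $n$. This gives $P(\Omega_n^c)\le n^{-R}$ for the same estimator, with $C$ and $n_0$ now depending on $R$. Take $R=p+2$. \qed

\subsection{Proof of Corollary \ref{cor:class}}
We have $|2P(Y_0=1\mid X_0=x)-1|\le|h^*(x)|$. A wrong sign at $x$ requires $|\widehat h_n-h^*|(x)\ge|h^*(x)|$. For every $u>0$, therefore,
\[
\mathcal E_{01}(\widehat h_n)\le u\,\mu(0<|h^*|\le u)+\int|\widehat h_n-h^*|\,\ind\{|\widehat h_n-h^*|>u\}\,d\mu .
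\]
Here $p^*=2+1/s>1$. On the event where (\ref{eq:weak}) holds, the right side is $\lesssim u^{1+a}+u^{1-p^*}(\log n)^\nu/n$. Choose $u=n^{-1/(p^*+a)}$. The exceptional event contributes at most $n^{-2}$. \qed

\end{document}
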